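# A Sharp Communication Threshold for Actor-Critic Policy Consensus in Homogeneous Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized actor-critic method of Chen, Li and Zhang (2022) keeps homogeneous agents on a common policy by averaging their parameters. Its analysis uses a number of communication rounds linear in the number $T$ of steps. We determine how few rounds these updates need, for linear permutation-invariant critics, power-law stepsizes and bounded iterates.

With actor stepsize $c/t$, $O(\log\log T)$ exact averages of the actors preserve consensus and the limiting dynamics, even if the critics never communicate. Conversely, under a nondegeneracy condition, convergence to a shared policy at which disagreement grows at rate $\lambda>0$ requires $\Omega(\log\log T)$ rounds, however they are scheduled and whatever they transmit. If that policy is globally stable for the limiting dynamics, and rounds average both actors and critics, the threshold is asymptotically
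$$\frac{\log\log T}{\log\left(1+1/(2c\lambda)\right)}.$$
For stepsize $ct^{-b}$ with $b<1$, it is an explicit multiple of $T^{1-b}/\log T$. Finally, we construct a four-action game in which this threshold decides whether the team reward can converge to the optimum of the actor class.

## 1 Introduction

Agents trained without a central unit must communicate if they are to learn one shared policy. Chen, Li and Zhang (2022) study this problem in homogeneous Markov games (MGs), where permuting the agents leaves the game unchanged. Their agents alternate local actor-critic updates with consensus updates. The convergence proof uses a fixed mean-square contraction at every step, so the expected number of rounds is linear in $T$. Their practical algorithm lets a bandit skip rounds, but has no guarantee. This leaves open how many rounds the best scheduling rule can skip.

Without symmetry, agents generally pull their parameters in different directions and must be pulled together constantly. Homogeneity removes this effect when the critic is permutation invariant: agents with equal parameters have equal expected updates, although their rewards are private.

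Disagreement then arises only from sampling noise. At actor stepsize $\beta$, the noise separates the agents by about $\sqrt\beta$. If learning amplifies differences at rate $\lambda$, the separation becomes large once the stepsizes have summed to $\log(1/\beta)/(2\lambda)$. For $\beta_t=c/t$, this suggests communicating at times
$$t_{k+1}\approx t_k^{\,1+1/(2c\lambda)}.$$

We prove that this is the threshold. Under the assumptions of Section 3.1, we give:

1. an upper bound for every homogeneous MG, valid when the iterates are bounded (Theorem 1);
2. a lower bound for every adaptive communication rule at every nondegenerate unstable limit, which matches the upper bound in its leading constant for exact averaging and a globally stable limit (Theorem 2 and Corollary 3);
3. an explicit game in which all hypotheses are verified and communicating below the threshold costs reward (Theorem 5).

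The results are asymptotic. The lower bounds concern the local updates of Chen, Li and Zhang, and do not cover algorithms with other local updates.

## 2 Related Work

**Consensus-based actor-critic methods.** Zhang et al. (2018) average critics, and Zhang and Zavlanos (2019) average joint policies. Chen, Li and Zhang (2022) use homogeneity to average local policies. Chen et al. (2021) and Xiong and Singh (2026) study the communication that other algorithms need to reach a prescribed accuracy. For general distributed stochastic approximation, Bianchi, Fort and Hachem (2013) let the communication rate vanish, but still use polynomially many rounds.

**Rare averaging.** Averaging only at the end can suffice for policy evaluation (Liu and Olshevsky, 2023). A number of rounds independent of $T$ suffices for strongly convex local SGD (Spiridonoff et al., 2021). These dynamics contract disagreement, as in our case $\lambda<0$. Salgia and Chi (2024) lower-bound the communication needed for a statistical speedup in federated Q-learning. We know of no earlier matching bounds on the rounds needed for almost sure policy consensus.

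**Instability of symmetric solutions.** Linearizing across the set of synchronized states is standard (Pecora and Carroll, 1998). So are the logarithmic time of noisy escape from an unstable point (Kifer, 1981) and the avoidance of such points by stochastic approximation (Pemantle, 1990). These ideas underlie our argument. We turn them into a count of adaptive interventions, with Markov noise and a learned critic. We also use the Poisson equation method (Benveniste et al., 1990) and a change of variables of the kind used by Konda and Tsitsiklis (2004).

Emmons et al. (2022) show that mixed symmetric optima can be unstable because asymmetric policies do better. In our example the shared policy beats every asymmetric one in the actor class, and the instability comes from the private critics.

## 3 Communication in Homogeneous Markov Games

### 3.1 Setting and Definitions

There are $N\ge2$ agents. We write $x=(s,a)$ for a state and joint action. Agent $i$ has reward $R^i(x)$ and observation $o^i(s)$. The team reward is $\frac1N\sum_iR^i$, and the discount factor is $\gamma\in[0,1)$.

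**Assumption 1 (game).** States and actions are finite. For every permutation $\sigma$ of the agents,
$$P(\sigma s'\mid\sigma x)=P(s'\mid x),\qquad R(\sigma x)=\sigma R(x),\qquad o(\sigma s)=\sigma o(s).$$

These are the permutation conditions of a homogeneous MG. We do not need bijective observations.

**Assumption 2 (actors and critics).** The actor $\pi(a^i\mid o^i;\theta^i)$ is positive and $C^2$ in $\theta^i\in\mathbb R^d$. Each $\theta=(\theta^1,\dots,\theta^N)$ induces an irreducible aperiodic kernel $P_\theta$ on pairs $x$. The critic is $\phi(x)^\top\omega^i$, where the feature matrix has full column rank and $\phi(\sigma x)=\phi(x)$.

Feature invariance is not assumed in the theorem of Chen, Li and Zhang, although their experiments use an invariant critic (Liu et al., 2020). Proposition 4 shows why we need it.

**Assumption 3 (stepsizes).** For $t\ge t_0$, $\alpha_t=c_0t^{-p}$ and $\beta_t=ct^{-b}$, where $c_0,c>0$ and $\frac12<p<b\le1$.

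Let $\psi^i(x;\theta^i)=\nabla_{\theta^i}\log\pi(a^i\mid o^i(s);\theta^i)$. Given the history $\mathcal F_t$, draw $x_{t+1}\sim P_{\theta_t}(x_t,\cdot)$. The local updates are
$$
\begin{aligned}
\omega^i_{t+1}&=\omega^i_t+\alpha_t\left(R^i(x_t)+(\gamma\phi(x_{t+1})-\phi(x_t))^\top\omega^i_t\right)\phi(x_t),\\
\theta^i_{t+1}&=\theta^i_t+\beta_t\,\phi(x_t)^\top\omega^i_t\;\psi^i(x_t;\theta^i_t).
\end{aligned}\tag{1}
$$
As in the original analysis, each agent can evaluate $\phi(x_t)$, and we count only parameter communication.

**Definition 1 (communication rule).** A rule selects stopping times $t_1<t_2<\cdots$, called *rounds*. At a round it may overwrite the parameters just produced by (1) with any history-dependent values. We write $K(T)$ for the number of rounds up to time $T$.

This covers consensus matrices, gossip and bandit schedulers, including rules that know the game and see all parameters. Our upper bound uses only exact averages, each of which takes $2(N-1)$ messages along a spanning tree.

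Put $\tau_t=\sum_{l<t}\beta_l$. *Gap $k$* is the interval $[t_k,t_{k+1})$, and its *length* is $g_k=\tau_{t_{k+1}}-\tau_{t_k}$.

**Mean updates.** With expectations under the stationary chain $P_\theta$, define
$$A(\theta)=\mathbb E[\phi(x)(\phi(x)-\gamma\phi(x'))^\top],\quad B^i(\theta)=\mathbb E[R^i\phi],\quad G^i(\theta)=\mathbb E[\psi^i\phi^\top].$$
An isolated critic has fixed point $\omega^i_\theta=A(\theta)^{-1}B^i(\theta)$. The corresponding actor drift is $h^i(\theta)=G^i(\theta)\omega^i_\theta$.

At a diagonal point $(\vartheta,\dots,\vartheta)$, symmetry makes $B^i,G^i,\omega^i_\theta,h^i$ independent of $i$, and we drop the superscript. In particular, $\omega_\vartheta$ is the TD fixed point for the *team* reward. The limiting dynamics under consensus at every step is
$$\dot\vartheta=h(\vartheta).\tag{2}$$

**Growth of disagreement.** Define
$$M(\vartheta)=(\partial_{\theta^1}h^1-\partial_{\theta^2}h^1)(\vartheta,\dots,\vartheta),$$
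and let $\lambda(\vartheta)$ be the largest real part of its eigenvalues. For a compact convex set $\Theta$, let
$$\lambda_\Theta=\inf_{\tau>0}\frac1\tau\log\sup\|\Phi(\tau)\|.$$
The supremum is over solutions $\vartheta:[0,\tau]\to\Theta$ of (2), with $\dot\Phi=M(\vartheta)\Phi$ and $\Phi(0)=I$. We always have $\lambda_\Theta\le\max_\Theta\|M\|<\infty$.

### 3.2 Policy Consensus with Few Rounds

Write $\bar\theta_t=\frac1N\sum_i\theta^i_t$.

**Theorem 1.** *Suppose the actors are averaged at infinitely many deterministic times. Put $\chi=b/2$ if every round also averages the critics, and $\chi=b-p$ if the critics never communicate. Suppose that, for some $\lambda>\lambda_\Theta$ and all large $k$,*
$$g_k\ge1,\qquad \lambda g_k\le\chi\log t_k.$$
*Then, almost surely on the event that the actors stay in $\Theta$ and the critics are bounded,*
$$\theta^i_t-\bar\theta_t\to0,\qquad \omega^i_t-\omega_{\bar\theta_t}\to0\qquad\text{for all }i,$$
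*and for every $\tau>0$,*
$$\max_{n\ge t:\ \tau_n-\tau_t\le\tau}\Big|\bar\theta_n-\bar\theta_t-\sum_{l=t}^{n-1}\beta_lh(\bar\theta_l)\Big|\to0.\tag{3}$$

Condition (3) is the usual sense in which stochastic approximation follows (2). The proof is in Appendix B.

For $\lambda>0$, the *$\lambda$-schedule* averages actors and critics at times satisfying $g_k=\frac b{2\lambda}\log t_k+o(1)$. Summing the gaps shows that it uses $(1+o(1))K_\lambda(T)$ rounds, where
$$
K_\lambda(T)=\begin{cases}
\dfrac{\log\log T}{\log(1+1/(2c\lambda))},&b=1,\\[3mm]
\dfrac{2c\lambda}{b(1-b)}\,\dfrac{T^{1-b}}{\log T},&b<1.
\end{cases}
$$
Omitting critic communication changes only the constant in this upper bound. A schedule with $1\le g_k=o(\log t_k)$ works without knowledge of the game or of $\Theta$.

### 3.3 A Matching Lower Bound

Put $\nu=1/(2c)$ if $b=1$, and $\nu=0$ otherwise. For $\theta_*\in\mathbb R^d$, evaluate all quantities at $(\theta_*,\dots,\theta_*)$ and set
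$$f=(\phi^\top\omega_{\theta_*})(\psi^1-\psi^2)+GA^{-1}\phi\,(R^1-R^2),\qquad \hat f=\sum_{n\ge0}P_{\theta_*}^nf.$$
The function $f$ is the noise that separates two agents, directly and through their critics. It has stationary mean zero, so the series converges.

**Definition 2.** The point $\theta_*$ is *nondegenerately unstable* if:

1. $\lambda(\theta_*)>0$;
2. no eigenvalue of $M(\theta_*)$ has real part in $[-2\nu,0]$;
3. for every $x$, the function $\Pi_*\hat f$ is nonconstant on the support of $P_{\theta_*}(x,\cdot)$, where $\Pi_*$ is the spectral projection for the eigenvalues with real part $\lambda(\theta_*)$.

This instability concerns differences between agents. The same point may be stable for (2).

**Theorem 2.** *Let $\theta_*$ be nondegenerately unstable, and let $\lambda=\lambda(\theta_*)$. For every communication rule, the following hold almost surely on the event that all actors converge to $\theta_*$ and the critics are bounded.*

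*(a) $\liminf_T K(T)/K_\lambda(T)>0$.*

*(b) If every round averages both actors and critics exactly, or if all eigenvalues of $M(\theta_*)$ have the same real part, then $\liminf_T K(T)/K_\lambda(T)\ge1$.*

The proof, in Appendix C, uses a potential that rises at a constant rate between rounds and has range $O(\log t)$.

**Corollary 3.** *Let $\theta_*$ be globally asymptotically stable for (2), and let $\lambda=\lambda(\theta_*)$. The following hold almost surely on the event that the iterates are bounded.*

- *If $\lambda<0$, every infinite deterministic schedule of actor averages with $g_k\ge1$, however sparse, gives convergence to $(\theta_*,\omega_{\theta_*})$.*
- *If $\theta_*$ is nondegenerately unstable, the $\lambda'$-schedule gives this convergence for every $\lambda'>\lambda$. Under any adaptive schedule of exact actor and critic averages, convergence implies $\liminf_T K(T)/K_\lambda(T)\ge1$.*

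The next observation, proved in Appendix D, shows that the saving is due to symmetry.

**Proposition 4.** *Drop the permutation conditions from Assumptions 1 and 2. Almost surely on the event that every $(\theta^i_t,\omega^i_t)$ converges to $(\theta_*,\omega_*)$:*

- *$K(T)/T^{1-p}\to\infty$ if $B^i(\theta_*)\ne A(\theta_*)\omega_*$ for some $i$;*
- *$K(T)/\tau_T\to\infty$ if $G^i(\theta_*)\omega_*\ne0$ for some $i$.*

For $b=1$ we have $\tau_T\sim c\log T$. Either condition therefore raises the required number of rounds at least exponentially.

## 4 A Game Where the Threshold Determines the Reward

Fix $N\ge2$ and $\lambda>0$. The game has one state and $\gamma=0$. An action is a pair of bits $(a^i_1,a^i_2)$. With $S_j=\sum_i a^i_j$, the rewards are
$$R^i=\lambda\left(S_2+48(Na^i_1-S_1)\right).$$
The second term is a transfer between agents, so the team reward is $\lambda S_2$. The critic uses one-hot features of $(S_1,S_2)$ and can represent the team reward exactly.

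An actor draws its two bits independently, with means
$$\pi_1(\vartheta)=\tfrac14+\tfrac18\sin\vartheta,\qquad \pi_2(\vartheta)=\tfrac12+\tfrac14\cos2\vartheta.$$
Let $\Theta=[-\pi/2,\pi/2]$. The team value $J(\theta)=\lambda\sum_i\pi_2(\theta^i)$ has its unique maximum $J_*$ on $\Theta^N$ at $\theta=0$. Sharing parameters thus loses nothing in this actor class.

Start the actors in the interior of $\Theta$ and the critics at zero, and take $t_0$ sufficiently large.

**Theorem 5.** *In this game:*

*(a) For every $\lambda'>\lambda$, the $\lambda'$-schedule gives $J(\theta_t)\to J_*$ almost surely.*

*(b) Suppose rounds apply row-stochastic consensus matrices, with times and matrices chosen adaptively. Almost surely, $J(\theta_t)\to J_*$ implies $\liminf_T K(T)/K_\lambda(T)\ge1$.*

The proof, including boundedness of the iterates, is in Appendix E.

## 5 Conclusion

In homogeneous MGs with invariant critics, consensus has only to remove amplified sampling noise. Its asymptotic cost is governed by the matrix $M$ and, for stepsize $c/t$, can be exactly of order $\log\log T$. In the setting of Corollary 3, a fixed schedule tuned to $\lambda$ comes arbitrarily close to the best adaptive timing of exact averages. Finite-time guarantees, nonlinear critics and degenerate limits remain open.

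## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- P. Bianchi, G. Fort and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inf. Theory*, 2013.
- D. Chen, Y. Li and Q. Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. *ICLR*, 2022.
- Z. Chen, Y. Zhou, R. Chen and S. Zou. Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. arXiv:2109.03699, 2021.
- S. Emmons, C. Oesterheld, A. Critch, V. Conitzer and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. *ICML*, 2022.
- Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*, 1981.
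- V. Konda and J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*, 2004.
- I.-J. Liu, R. Yeh and A. Schwing. PIC: permutation invariant critic for multi-agent deep reinforcement learning. *CoRL*, 2020.
- R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2305.16246, 2023.
- L. Pecora and T. Carroll. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.*, 1998.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.
- A. Spiridonoff, A. Olshevsky and I. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. *NeurIPS*, 2021.
- N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.
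- K. Zhang, Z. Yang, H. Liu, T. Zhang and T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.
- Y. Zhang and M. Zavlanos. Distributed off-policy actor-critic reinforcement learning with policy consensus. *CDC*, 2019.

## A Disagreement Between Rounds

Write $z=(\theta,\omega)$. By a countable union, it suffices to work on the event $\sup_t|z_t|\le r_0$ for fixed $r_0$. Asymptotic statements hold almost surely on this event, and constants $C$ may depend on $r_0$. Step $t$ is *silent* if there is no round at $t+1$.

### A.1 Removing the Markov Noise

Write (1) as $z_{t+1}=z_t+\Gamma_tH(z_t,x_t,x_{t+1})$, where $\Gamma_t=\operatorname{diag}(\beta_tI,\alpha_tI)$. Let $\bar H(z)$ be the stationary mean of $H$. Its components are $G^i\omega^i$ and $B^i-A\omega^i$.

The fundamental matrix of $P_\theta$ gives a solution $\hat H$, continuously differentiable in $z$, of
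$$\sum_{x'}P_\theta(x,x')\big(H(z,x,x')+\hat H(z,x')\big)=\bar H(z)+\hat H(z,x).$$
Hence
$$D_{t+1}=H(z_t,x_t,x_{t+1})+\hat H(z_t,x_{t+1})-\bar H(z_t)-\hat H(z_t,x_t)$$
is a martingale difference under any communication rule. We set it to zero when $|z_t|>r_0$, which makes it bounded.

Put $\hat z_t=z_t+\Gamma_t\hat H(z_t,x_t)$. On silent steps, $|z_{t+1}-z_t|=O(\alpha_t)$ and the stepsizes change by a factor $1+O(1/t)$. Therefore
$$\hat z_{t+1}=\hat z_t+\Gamma_t\big(\bar H(z_t)+D_{t+1}+O(\alpha_t)\big).\tag{4}$$

For any bounded martingale differences $D'_t$, Azuma's inequality and Borel–Cantelli give, for all large $m$ and all $m<n\le m^2$,
$$\Big|\sum_{t=m}^{n-1}\beta_tD'_{t+1}\Big|\le\Big(\sum_{t=m}^{n-1}\beta_t^2\Big)^{1/2}\log m.\tag{5}$$
The same holds with $\alpha$ in place of $\beta$. Neither (4) nor (5) uses symmetry.

### A.2 A Linear Recursion

Fix agents $i\ne j$, and let $\sigma$ swap them. Assumptions 1 and 2 give $P_{\sigma\theta}(\sigma x,\sigma x')=P_\theta(x,x')$, and hence
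$$A(\sigma\theta)=A(\theta),\qquad B^j(\theta)=B^i(\sigma\theta),\qquad G^j(\theta)=G^i(\sigma\theta).$$
It follows that
$$(G^i-G^j)(\theta_t)\,\omega^j_t=X_t(\theta^i_t-\theta^j_t),\qquad (B^i-B^j)(\theta_t)=Y_t(\theta^i_t-\theta^j_t).$$
Here $X_t$ and $Y_t$ are the averages of $(\partial_{\theta^i}-\partial_{\theta^j})[G^i(\cdot)\omega^j_t]$ and $(\partial_{\theta^i}-\partial_{\theta^j})B^i$ along the segment from $\sigma\theta_t$ to $\theta_t$. Both are bounded.

Let $u_t=\hat\theta^i_t-\hat\theta^j_t$, $w_t=\hat\omega^i_t-\hat\omega^j_t$, $A_t=A(\theta_t)$ and $G_t=G^i(\theta_t)$. On silent steps, (4) gives
$$
\begin{aligned}
u_{t+1}&=u_t+\beta_t\big(X_tu_t+G_tw_t+\xi_{t+1}+O(\alpha_t)\big),\\
w_{t+1}&=w_t+\alpha_t\big(Y_tu_t-A_tw_t+\zeta_{t+1}+O(\alpha_t)\big),
\end{aligned}\tag{6}
$$
where $\xi$ and $\zeta$ are differences of components of $D$. Define
$$\kappa_t=\beta_t/\alpha_t,\qquad L_t=G_tA_t^{-1},\qquad v_t=u_t+\kappa_tL_tw_t,$$
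$$M_t=X_t+L_tY_t,\qquad \eta_{t+1}=\xi_{t+1}+L_t\zeta_{t+1}.$$
On silent steps, $\kappa_{t+1}L_{t+1}-\kappa_tL_t=O(\kappa_t\beta_t)$. The terms $G_tw_t$ and $-L_tA_tw_t$ cancel, leaving
$$v_{t+1}=v_t+\beta_t\big(M_tv_t+\eta_{t+1}+O(\alpha_t+\kappa_t|w_t|)\big).\tag{7}$$

Since $(\partial_{\theta^i}-\partial_{\theta^j})A=0$ on the diagonal, the product rule also gives
$$M_t-M(\bar\theta_t)\to0\quad\text{whenever}\quad \max_l|\theta^l_t-\bar\theta_t|\to0\ \text{ and }\ \omega^j_t-\omega_{\bar\theta_t}\to0.\tag{8}$$

### A.3 Controlling the Critics

Let $\ell_t=\lceil\alpha_t^{-1}\log^2t\rceil$ and $\varepsilon_t=\sqrt{\alpha_t}\log^2t$. Call $t$ *settled* if there is no round in $(t-\ell_t,t]$.

For large $k$, the settled times of gap $k$ form a final segment, possibly empty. Write $s_k$ for its first element. At most $2\ell_{t_k}$ steps of the gap are unsettled, and they contribute $o(1)$ to $g_k$.

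**Lemma 6.** *There is $\mu>0$ such that the following hold.*

*(a) If $(m,t]$ has no round and $t-m\le2\ell_m$, then*
$$|\omega^i_t-\omega^i_{\theta_t}|\le e^{-2\mu\alpha_m(t-m)}|\omega^i_m-\omega^i_{\theta_m}|+o(1).$$
*In particular, the left side tends to zero along settled times.*

*(b) At large settled times, $|w_t|\le C(|u_t|+\varepsilon_t)$.*

*(c) Suppose a round at $m$ averages the actors. In the ensuing gap, up to and including its first settled time, $|u_t|+|v_t|=O(\kappa_m\log^2m)$. If the round also averages the critics, the bound is $o(\sqrt{\beta_m})$.*

*Proof.* On a window as in (a), the stepsizes vary by a factor $1+o(1)$. Write $\alpha,\beta,\kappa,\varepsilon$ for the values at $m$.

Stationarity and Cauchy–Schwarz give $y^\top Ay\ge(1-\gamma)\mathbb E(\phi^\top y)^2$. Thus $A$ is uniformly positive definite on compact sets, and $\|I-\alpha_nA_n\|\le e^{-2\mu\alpha}$ on late windows, for some $\mu>0$.

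By (5), the partial sums of the critic and actor noise are $O(\varepsilon)$ and $O(\kappa\varepsilon)$. Subtract these sums from (6) and unroll. For $m\le n\le n'\le t$,
$$
\begin{aligned}
|w_n|&\le e^{-2\mu\alpha(n-m)}|w_m|+C\alpha\sum_{l=m}^{n-1}e^{-2\mu\alpha(n-l)}|u_l|+C\varepsilon,\\
|u_n-u_{n'}|&\le C\beta\sum_{l=n}^{n'-1}(|u_l|+|w_l|)+C\kappa\varepsilon.
\end{aligned}\tag{9}
$$

(a) The actors move by $O(\kappa\log^2m)=o(1)$ on the window. So $\hat\omega^i_n-\omega^i_{\theta_m}$ obeys a recursion like the second line of (6), with $o(1)$ in place of $Y_nu_n$. Unroll it in the same way.

(b) Take $m=t-\ell_t$. Let $U$ and $W$ be the maxima of $e^{-\mu\alpha(t-n)}|u_n|$ and $e^{-\mu\alpha(t-n)}|w_n|$ on the window. With $n'=t$, (9) gives
$$W\le e^{-\mu\alpha\ell_t}|w_m|+CU+C\varepsilon,\qquad U\le|u_t|+C\kappa(U+W)+C\kappa\varepsilon.$$
Since $\kappa\to0$ and $e^{-\mu\alpha\ell_t}=o(\varepsilon)$, we get $|w_t|\le W\le C(|u_t|+\varepsilon)$.

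(c) Now let $U,W$ be the unweighted maxima. Then
$$W\le|w_m|+CU+C\varepsilon,\qquad U\le|u_m|+C\kappa(U+W)\log^2m+C\kappa\varepsilon.$$
Actor averaging gives $|u_m|=O(\beta)$, so $U+\kappa W\le C\kappa(|w_m|+\varepsilon)\log^2m$. In general $|w_m|=O(1)$. After critic averaging, $|w_m|=O(\alpha)$, and the bound becomes $O(\sqrt{\beta\kappa}\log^4m)=o(\sqrt\beta)$. ∎

Part (b) implies $|w_t|\le C(|v_t|+\varepsilon_t)$. Both $\kappa_t\varepsilon_t$ and $\alpha_t$ are $o(\sqrt{\beta_t})$, because $b/2<p<b$. On settled silent steps, (7) therefore reduces to
$$v_{t+1}=v_t+\beta_t\Big(M_tv_t+\eta_{t+1}+o\big(|v_t|+\sqrt{\beta_t}\big)\Big).\tag{10}$$

## B Proof of Theorem 1

Choose $\lambda_1\in(\lambda_\Theta,0)$ if $\lambda_\Theta<0$, and $\lambda_1\in(\lambda_\Theta,\lambda)$ otherwise. Choose $\tau_*$ with $\sup\|\Phi(\tau_*)\|<e^{\lambda_1\tau_*}$.

Let $\Delta_t$ be the maximum of $|v_t|$ over pairs of agents. Divide the settled part of each gap into consecutive blocks, ending each block as soon as its length reaches $\tau_*$. The last block may be shorter.

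**One block.** Consider a block $[m,n]$. Subtract the partial noise sums from (10), and apply (5) and Gronwall's inequality. Throughout the block, $\Delta_t\le C(\Delta_m+\sqrt{\beta_m}\log m)$. Moreover,
$$v_n=\prod_{t=m}^{n-1}(I+\beta_tM_t)\,v_m+o(\Delta_m)+O(\sqrt{\beta_m}\log m).$$
We claim that, for some $\delta>0$, every sufficiently late full block with $\Delta_m\le\delta$ satisfies
$$\Delta_n\le e^{\lambda_1\tau_*}\Delta_m+C\sqrt{\beta_m}\log m.\tag{11}$$

Otherwise, take violating blocks with $m\to\infty$ and $\Delta_m\to0$. On these blocks the actors differ by $o(1)$. By Lemma 6(a), each critic is $\omega_{\bar\theta_t}+o(1)$. By (4) and (5), $\bar\theta_t$ is then an Euler scheme for (2) with vanishing accumulated error.

By Arzelà–Ascoli, a subsequence of the interpolated paths converges uniformly to a solution in $\Theta$. By (8), the matrix products converge to its $\Phi(\tau_*)$. The choice of $\tau_*$ now gives (11) along the subsequence, a contradiction.

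**One gap.** Lemma 6(c) gives $\Delta_t=O(t_k^{-\chi}\log^2t_k)$ up to time $s_k$. Since $\chi\le b/2$, iterating (11) gives
$$\Delta_t\le Ct_k^{-\chi}\log^2t_k\cdot\max\{1,e^{\lambda_1g_k}\}\qquad(t_k\le t<t_{k+1}),$$
provided the right side is below $\delta$. The right side tends to zero. This is immediate if $\lambda_1<0$, and otherwise follows from $\lambda_1g_k\le(\lambda_1/\lambda)\chi\log t_k$. Hence the actors reach consensus.

**Critics and limiting dynamics.** Lemma 6(a) gives $\omega^i_t-\omega_{\bar\theta_t}\to0$ at settled times. These include the last time of each late gap, since $g_k\ge1$. A round preserves this property, and Lemma 6(a) extends it through the following unsettled steps.

Finally, a late window of length $\tau$ contains at most $\tau+1$ rounds, and averaging preserves $\bar\theta$. Summing (4) between these rounds and using (5) proves (3). ∎

## C Proof of Theorem 2

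Work on the event in the theorem, with $(i,j)=(1,2)$. Then $v_t\to0$. Along settled times, Lemma 6(a) and (8) give $\omega^i_t\to\omega_{\theta_*}$ for every agent, and $M_t\to M(\theta_*)$. At equal critics the bootstrap terms cancel between agents, so
$$\eta_{t+1}=\hat f(x_{t+1})-(P_{\theta_*}\hat f)(x_t)+o(1).$$
By Definition 2, $\mathbb E[|\Pi_*\eta_{t+1}|^2\mid\mathcal F_t]$ is bounded below by a positive constant at late settled times.

We may assume that there are infinitely many rounds. For (a), add idle rounds along a deterministic sequence with $o(K_\lambda(T))$ terms up to $T$. Once proved, (a) supplies the assumption for (b).

### C.1 A Potential Function

Let $\tilde M=M(\theta_*)+\nu I$ and fix $\rho>\nu$. Let $\Pi$ be a real spectral projection with $\Pi_*\Pi=\Pi_*$. Let
$$q(y)=q_+(\Pi y)-q_-((I-\Pi)y),$$
where $q_\pm$ are positive definite quadratic forms on the two subspaces. For $0<\delta\le1$, put
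$$y_t=\beta_t^{-1/2}(\Pi+\delta(I-\Pi))v_t,\qquad \tilde\eta_t=(\Pi+\delta(I-\Pi))\eta_t.$$
Since $\sqrt{\beta_t/\beta_{t+1}}=1+(\nu+o(1))\beta_t$, equation (10) becomes
$$y_{t+1}=y_t+\beta_t\tilde My_t+\sqrt{\beta_t}\,\tilde\eta_{t+1}+\beta_t\,o(|y_t|+1).\tag{12}$$

For all sufficiently small $c_1$ and $\delta$, we have $\mathbb E[q(\tilde\eta_{t+1})\mid\mathcal F_t]\ge2c_1$ at late settled times. Write $q_t=q(y_t)$, and call $t$ *expanding* if
$$\nabla q(y_t)\cdot\tilde My_t\ge2\rho|q_t|+c_1(|y_t|^2-1).$$

**Lemma 7.** *There are an odd increasing function $F$ with $|F(r)|\le\log(1+|r|)+C$, a constant $\mu_1>0$, and nonnegative $\mathcal F_{t_{k+1}}$-measurable variables $E_k$ satisfying*
$$\Pr(E_k>r\mid\mathcal F_{t_k})\le e^{-\mu_1r},$$
*with the following property. For all large $k$, if $s_k\le t<t_{k+1}$ and every time in $[s_k,t)$ is expanding, then*
$$F(q_t)-F(q_{s_k})\ge2\rho(\tau_t-\tau_{s_k})-E_k.\tag{13}$$
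*Neither $F$ nor $\mu_1$ depends on $\delta$.*

*Proof.* On settled silent steps, (12) gives
$$q_{t+1}-q_t=\sqrt{\beta_t}\,\nabla q(y_t)\cdot\tilde\eta_{t+1}+\beta_t\big(\nabla q(y_t)\cdot\tilde My_t+q(\tilde\eta_{t+1})+o(|y_t|^2+1)\big).$$
Because $\sqrt{\beta_t}|y_t|\to0$, this increment tends to zero. Its square is eventually at most $C_1\beta_t(|y_t|^2+1)$, with $C_1$ independent of $\delta$.

Set $\Lambda=4C_1/c_1$ and define
$$F(0)=0,\qquad F'(r)=\frac1{\sqrt{\Lambda^2+r^2}}+\frac{8\rho\Lambda^2/c_1}{\Lambda^2+r^2}.$$
Then $F'$ is bounded, $|F''|\le F'/\Lambda$, and
$$F'(r)\left(2\rho|r|+\frac{c_1}4\right)\ge\frac{2\rho r^2}{\Lambda^2+r^2}+\frac{2\rho\Lambda^2}{\Lambda^2+r^2}=2\rho.\tag{14}$$
For $|r'|\le\Lambda\log2$, Taylor's formula gives $F(r+r')-F(r)\ge F'(r)(r'-r'^2/\Lambda)$.

Define
$$
\begin{aligned}
V_t&=\beta_tF'(q_t)(|y_t|^2+1),\\
Z_{t+1}&=F'(q_t)\Big(\sqrt{\beta_t}\,\nabla q(y_t)\cdot\tilde\eta_{t+1}+\beta_t\big(q(\tilde\eta_{t+1})-\mathbb E[q(\tilde\eta_{t+1})\mid\mathcal F_t]\big)\Big).
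\end{aligned}
$$
On a late step that is settled, silent and expanding, the preceding estimates and (14) yield
$$
\begin{aligned}
F(q_{t+1})-F(q_t)&\ge Z_{t+1}+\beta_tF'(q_t)\left(2\rho|q_t|+\tfrac{c_1}2(|y_t|^2+1)\right)\\
&\ge2\rho\beta_t+Z_{t+1}+\tfrac{c_1}4V_t.
\end{aligned}
$$

On the whole probability space, $Z_{t+1}$ is a martingale difference with $Z_{t+1}^2\le C_2V_t$, where $C_2$ does not depend on $\delta$. Put $\mu_1=c_1/(2C_2)$. By Hoeffding's lemma, $\exp(-\mu_1\sum_t(Z_{t+1}+c_1V_t/4))$ is a supermartingale. Define
$$E_k=\sup_{s_k\le n\le t_{k+1}}\Big(-\sum_{t=s_k}^{n-1}\big(Z_{t+1}+\tfrac{c_1}4V_t\big)\Big),$$
with $E_k=0$ if $s_k$ does not exist. The maximal inequality, started at the stopping time $s_k$, gives the tail bound. Summing the one-step inequality gives (13). ∎

The martingale strong law implies $\sum_{k\le n}E_k=O(n)$, and so
$$\frac1n\sum_{k\le n}\frac{E_k}{\log t_k}\to0.\tag{15}$$
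Also, $|F(q_t)|\le b\log t+O(1)$ and $b\log(t_{k+1}/t_k)\le(2\nu+o(1))g_k$. If all settled times of gap $k$ are expanding, (13) therefore gives
$$\big(2(\rho-\nu)-o(1)\big)g_k\le b\log t_k-F(q_{s_k})+E_k+O(1).\tag{16}$$
A gap without settled times has $g_k=o(1)$ and satisfies all the bounds below.

### C.2 From Gap Lengths to Round Counts

It suffices to bound the mean of $g_k/\log t_k$. Suppose that
$$\limsup_n\frac1n\sum_{k\le n}\frac{g_k}{\log t_k}\le\frac b{2\lambda_0}.\tag{17}$$
For $b<1$,
$$\tau_T\le O(1)+\sum_{k\le K(T)}g_k\le\Big(\frac b{2\lambda_0}+o(1)\Big)K(T)\log T.$$
For $b=1$, we have $\log t_{k+1}\le\log t_k+g_k/c$. By concavity,
$$\log\log T\le O(1)+\sum_{k\le K(T)}\log\Big(1+\frac{g_k}{c\log t_k}\Big)\le K(T)\Big(\log\Big(1+\frac1{2c\lambda_0}\Big)+o(1)\Big).$$
In both cases, $\liminf_TK(T)/K_{\lambda_0}(T)\ge1$.

### C.3 Proof of Part (a)

By Definition 2, there is $\rho>\nu$ such that every eigenvalue of $\tilde M$ has real part outside $[-\rho,\rho]$. Let $\Pi$ project onto the eigenvalues with positive real part. Solving the Lyapunov equation on each of the two subspaces gives $q_\pm$ such that, for small $c_1$,
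$$\nabla q(y)\cdot\tilde My\ge2\rho|q(y)|+c_1|y|^2.$$
Every time is then expanding. Since $-F(q_{s_k})\le b\log t_k+O(1)$, inequality (16) gives a deterministic constant $C_3$ with
$$\frac{g_k}{\log t_k}\le C_3\Big(1+\frac{E_k}{\log t_k}\Big)\qquad\text{for all large }k.\tag{18}$$
By (15), condition (17) holds for some $\lambda_0>0$. The ratio $K_{\lambda_0}/K_\lambda$ is a positive constant, which proves (a).

### C.4 Proof of Part (b)

Now take $\Pi=\Pi_*$. Choose $\rho\in(\nu,\lambda+\nu)$ above the real parts of all eigenvalues of $\tilde M$ on $\ker\Pi$. The Lyapunov equations for $\tilde M-\rho I$ give
$$\nabla q(y)\cdot\tilde My\ge2\rho q(y)+c_1|y|^2.$$
Thus $t$ is expanding whenever $q_t\ge-c_1/(4\rho)$.

If all eigenvalues have the same real part, then $\Pi=I$ and $q\ge0$. Every time is expanding and $F(q_{s_k})\ge0$. By (15) and (16), condition (17) holds with $\lambda_0=\rho-\nu$. Let $\rho\uparrow\lambda+\nu$.

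Suppose instead that rounds are exact averages. Lemma 6(c) gives $v_{s_k}=o(\sqrt{\beta_{s_k}})$, so $F(q_{s_k})\to0$. Fix $p_0>0$. Choose $r>0$ with $e^{-\mu_1r}\le p_0/2$, and put $\tau^\circ=(r+1)/(2\rho)$.

Call gap $k$ *bad* if $E_k>r$, or if
$$\Big|\sum_{t=s_k}^{n-1}\sqrt{\beta_t}\,\eta_{t+1}\Big|>r'$$
for some $n\in[s_k,t_{k+1}]$ with $\tau_n-\tau_{s_k}\le\tau^\circ$. By Doob's inequality, we can choose $r'$ so that a gap is bad with conditional probability at most $p_0$. None of $r,\tau^\circ,r'$ depends on $\delta$. By the martingale strong law, bad gaps have upper density at most $p_0$.

Consider a late gap that is not bad. While $\tau_t-\tau_{s_k}\le\tau^\circ$, Gronwall's inequality applied to (12) with $\delta=1$ bounds $|v_t|/\sqrt{\beta_t}$ by a constant $C(r',\tau^\circ)$. On this interval,
$$q_t\ge-C\delta^2C(r',\tau^\circ)^2.$$
Fix $\delta$ small enough that the right side is at least $-c_1/(4\rho)$. All these times are then expanding.

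At each later time in the gap, induction and (13) give
$$F(q_t)\ge o(1)+2\rho\tau^\circ-r>0,$$
so that time is expanding too. Hence (16) applies with $F(q_{s_k})=o(1)$.

Use (16) on gaps that are not bad and (18) on bad gaps. By (15), applied to both potentials,
$$\limsup_n\frac1n\sum_{k\le n}\frac{g_k}{\log t_k}\le\frac b{2(\rho-\nu)}+C_3p_0.$$
Let $p_0\downarrow0$ and $\rho\uparrow\lambda+\nu$ along sequences. This proves (17) with $\lambda_0=\lambda$. ∎

## D Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Fix $\epsilon>0$. There are a norm and a neighborhood of $\theta_*$ in which $\dot\Phi=M(\vartheta)\Phi$ has growth rate at most $\lambda+\epsilon$. By global asymptotic stability, solutions starting in a compact set remain in that neighborhood after a uniformly bounded time. Hence $\lambda_\Theta\le\lambda$ for every ball $\Theta$, and Theorem 1 applies to the stated schedules.

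By (3) and Gronwall's inequality, $\bar\theta_t$ follows solutions of (2) with vanishing error on windows of any fixed length. Uniform attraction then gives $\bar\theta_t\to\theta_*$. The lower bound is Theorem 2(b). ∎

**Proposition 4.** Suppose $B^i(\theta_*)\ne A(\theta_*)\omega_*$, and fix $\delta>0$. By (4) and (5), a late silent window with $\sum\alpha_t\in[\delta,2\delta]$ moves $\omega^i$ by at least
$$\delta\,|B^i(\theta_*)-A(\theta_*)\omega_*|-o(1).$$
Convergence rules out arbitrarily late windows of this kind. So there are infinitely many rounds, and the sum of $\alpha_t$ over gap $k$ tends to zero. Thus $K(T)/\sum_{t\le T}\alpha_t\to\infty$. The same argument with $\beta_t$ and $G^i(\theta_*)\omega_*$ proves the second claim. ∎

## E Proof of Theorem 5

**Boundedness.** Once $\alpha_t\le1$, every updated critic entry is a convex combination of its old value and a reward. The critics are therefore bounded by $\max|R^i|$. The score is
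$$\psi^i=\cos\theta^i\left(\frac{a^i_1-\pi_1}{8\pi_1(1-\pi_1)}-\sin\theta^i\,\frac{a^i_2-\pi_2}{\pi_2(1-\pi_2)}\right),\tag{19}$$
so $|\psi^i|\le C(\pi/2-|\theta^i|)$. For large $t_0$, a local update moves an actor by at most half its distance to the boundary of $\Theta$. Row-stochastic rounds preserve the critic bound and keep the actors in the interior.

**Growth rate.** The critic fixed point is
$$\omega^i_\theta(S_1,S_2)=\lambda S_2+48\lambda\,\mathbb E_\theta[Na^i_1-S_1\mid S_1].$$
Its second term vanishes on the diagonal, so $h=\lambda\pi_2'=-\lambda\sin\vartheta\cos\vartheta$.

By symmetry, $M=\partial_{\theta^1}(h^1-h^2)$. The first term of the critic contributes $\lambda\pi_2''$. Since the second vanishes on the diagonal, it contributes only through the derivative of the conditional expectation. Put $\varsigma=\pi_1(1-\pi_1)$. On the diagonal,
$$\partial_{\theta^1}\mathbb E_\theta[a^1_1-a^2_1\mid S_1]=\frac{\pi_1'}{\varsigma}\operatorname{Cov}(a^1_1-a^2_1,a^1_1\mid S_1)=\frac{\pi_1'}{\varsigma}\,\frac{S_1(N-S_1)}{N(N-1)}.$$
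The last fraction has mean $\varsigma$. Its product with any one score $\psi^i$ therefore has mean $\varsigma'/N$. It follows that
$$M(\vartheta)=\lambda\Big(\pi_2''+\frac{48\pi_1'\varsigma'}{\varsigma}\Big)=\lambda+\lambda\cos^2\vartheta\left(\frac{3(1-2\pi_1)}{4\pi_1(1-\pi_1)}-2\right).$$

The last bracket vanishes at $\pi_1=1/4$, so it is $O(|\sin\vartheta|)$. Hence $M(0)=\lambda$ and $|M-\lambda|\le C|h|$. Solutions of (2) in $\Theta$ are monotone, so $\int|h|\,d\tau\le\pi$. Therefore $\lambda_\Theta=\lambda$.

**Part (b).** At $\vartheta=0$,
$$\psi^i=\tfrac23\left(a^i_1-\tfrac14\right),\qquad GA^{-1}\phi=\mathbb E[\psi^1\mid S_1,S_2]=\tfrac23\left(\tfrac{S_1}N-\tfrac14\right).$$
Samples under a fixed policy are independent, so
$$\hat f=f=\tfrac{2\lambda}3(a^1_1-a^2_1)(S_2+48S_1-12N).$$
This function is nonconstant, and $M(0)=\lambda$ is a positive scalar. Thus $0$ is nondegenerately unstable. If $J(\theta_t)\to J_*$, then $\theta_t\to0$, and Theorem 2(b) applies.

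**Part (a).** Theorem 1 gives consensus, critic tracking and (3). We use the following standard result (Benaïm, 1999, Proposition 4.1 and Corollary 6.6): a bounded sequence satisfying (3), for a Lipschitz vector field with a strict Lyapunov function and isolated equilibria, converges to an equilibrium. Here $-\pi_2$ is such a function, so the common limit is $0$ or $\pm\pi/2$.

Suppose the limit is $\pi/2$, and let $d^i_t=\pi/2-\theta^i_t>0$. The critics converge to $\lambda S_2$. By (19), a local update changes $\log d^i_t$ by $\beta_t(e^i(x_t)+o(1))$, where
$$e^i=\lambda S_2\left(\frac{a^i_2-\pi_2}{\pi_2(1-\pi_2)}-\frac{a^i_1-\pi_1}{8\pi_1(1-\pi_1)}\right)$$
and $\pi_1,\pi_2$ are evaluated at $\pi/2$.

The conditional mean $\mathbb E[e^i(x_t)\mid\mathcal F_{t-1}]$ tends to $\lambda$. The centered terms, weighted by $\beta_t$, have a convergent sum because $\sum_t\beta_t^2<\infty$. By concavity, averaging cannot decrease $\sum_i\log d^i_t$. This sum therefore tends to $+\infty$, contradicting $d^i_t\to0$.

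The limit $-\pi/2$ is excluded in the same way, with $d^i_t=\theta^i_t+\pi/2$. Hence $\theta_t\to0$ and $J(\theta_t)\to J_*$ almost surely. ∎
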